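# Cumulative subtraction games with clearing moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cumulative Subtraction (CS), two players take turns removing $s\in S$ pebbles from a heap, and each scores what they remove. Cohensius, Larsson, Meir and Wahlstedt showed that the largest action $m$ is optimal on all large heaps, so the outcome eventually repeats every $2m$ heaps. Stewart conjectured the same periodicity for a wider class of games, where in particular a heap whose size lies in a finite set $T$ may be taken whole. We prove this on one heap when $\max T<2m$, and we disprove it in general. With a bounded number of actions and $\max T<7m$, the period can be $2^{\Omega(m)}$, and greedy play can be wrong on arbitrarily large heaps. For such games, computing the outcome is PSPACE-complete (rules in unary, heap in binary). The period is always less than $3^m$, so the lower bound is optimal up to the constant in the exponent.

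## 1 Introduction

Alice and Bob share out a heap of 9 pebbles, taking 2 or 3 at a time, and each wants the larger share. They add a house rule: whoever faces exactly 6 pebbles may take them all. Without this rule Alice should open with 3, and with it she should open with 2. The rule can be used at most once, and only on the last move. Can rules of this kind still matter when the heap is enormous?

**Definition 1** (CS with clearing moves). A game $(S,T)$ consists of finite sets $S$ and $T$ of positive integers, with $|S|\ge2$. We write $m=\max S$. From a heap of $x$ pebbles, the player to move may take an *action* $s\in S$ with $s\le x$. If $x\in T$, the player may instead *clear* the heap by taking all $x$ pebbles. Play ends when no move is available. The result is the first player's total minus the second player's total.

The case $T=\varnothing$ is the game CS of [2]. No result from heap $x$ exceeds $x$ in absolute value, so clearing is optimal whenever it is allowed.

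**Definition 2** (Outcome). The outcome of $(S,T)$ at heap $x\ge0$ is
$$
o(x)=\begin{cases}x,& x\in T,\\ 0,& x\notin T,\ x<\min S,\\ \max_{s\in S,\ s\le x}\{s-o(x-s)\},&\text{otherwise.}\end{cases}
$$

**Definition 3** (Cost, convergence, period). The *cost* of an action $s$ is $m-s$. The action $m$ is *greedy*, and the others are *sacrifices*. A game *converges* if the greedy action is optimal on all large heaps. If $o(x+P)=o(x)$ for all $x\ge x_0$, the least possible $P\ge1$ is the *period* and the least possible $x_0$ is the *preperiod*.

In a convergent game $o(x+m)=m-o(x)$ for large $x$, so the period divides $2m$.

**Example 1.** For $S=\{2,3\}$ and $T=\{6\}$, the outcomes are as follows.

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $o(x)$ | 0 | 0 | 2 | 3 | 3 | 1 | 6 | 1 | 2 | 1 | 2 | 1 | 2 |

The greedy action is optimal from heap 10 on.

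Stewart [9] conjectured that $2m$ is eventually a period in two settings. His Conjecture 14 concerns $T=\varnothing$ and is the main result of [2]. His Conjecture 15 concerns all finite taking-no-breaking octal games in which removing $i$ pebbles scores $i$ points, played beside a second heap of fixed size. It predicts that $2k$ is a period, where $k$ is the position of the last octal digit other than 0 or 1.

The game $(S,T)$ has digit 3 at the elements of $S$, digit 1 at the elements of $T\setminus S$, and digit 0 elsewhere. Thus $k=m$. With the second heap empty, Conjecture 15 says that the period of every game $(S,T)$ divides $2m$.

A general argument gives only an exponential bound.

**Lemma 1.** *The outcome of every game $(S,T)$ is eventually periodic, with period less than $3^m$.*

*Proof.* For large $x$ we have
$$o(x)-\tfrac m2=\max_{s\in S}\left\{-(m-s)-\left(o(x-s)-\tfrac m2\right)\right\}.$$
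Hence a bound on $|o-m/2|$ that holds at $m$ consecutive large heaps holds at all later heaps. The map that advances a window of $m$ outcomes by one heap therefore reaches a periodic point.

This map is nonexpansive in the sup-norm. Lemmens and Scheutzow [5] proved that every periodic point of a sup-norm nonexpansive self-map of a subset of $\mathbb R^m$ has period at most $\max_k2^k\binom mk$. This is less than $3^m$. ∎

## 2 Contribution

Our main result is that Lemma 1 gives the correct order of growth, so the theorem of [2] does not extend to Stewart's class.

1. In Theorem 2 we show that every game with $\max T<2m$ converges.
2. In Theorem 3 we show that the recurrence of CS, started from suitable initial values, simulates any cellular automaton on a ring with a wall. The set of costs depends only on the automaton, and the number of cells is linear in the largest action.
3. In Theorem 6 we produce such initial values using clearing moves below $7m$.
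4. In Theorem 7 we obtain games with $|S|$ bounded, $\max T<7m$ and period $2^{\Omega(m)}$. This disproves Stewart's Conjecture 15. Corollary 8 gives PSPACE-completeness for rules in unary and heap in binary.

To our knowledge, no counterexample to Conjecture 15 was known. Stewart observed that the period need not divide $2m$ when scores are arbitrary [9], but our scores always equal the number of pebbles removed.

For normal-play subtraction games, prescribed initial values were proposed by Althöfer and Bülterman [1], and Miklós and Post [7] used them to obtain superpolynomial periods. Fink [3] and Larsson and Wästlund [4] simulated computation by normal-play games on several heaps. We borrow these general ideas. The new difficulty is that the greedy action is always available and every other action costs points. A computation can continue only if sacrifices remain necessary and their costs cancel.

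## 3 CS with small clearing moves

The following theorem extends the convergence statement of [2]. Its proof is independent of theirs, and gives a cubic bound where they state a quadratic one. Its first step adapts inequalities of Stewart [9, Lemma 13].

**Theorem 2.** *If every element of $T$ is less than $2m$, then $o(x+m)=m-o(x)$ for all $x\ge2m^3$. In particular the game converges.*

*Proof.* For $k\ge0$ and $0\le r<m$, put
$$a_k(r)=o(2km+r),\qquad b_k(r)=m-o((2k+1)m+r).$$
Below, $c$ ranges over the costs, and $\alpha$ is the least positive cost.

We first show that $|a_k(r)|\le r$ and $|b_k(r)|\le r$. For $k=0$ this follows from $|o(x)|\le x$ and $o(m+r)\ge m-o(r)$. For $k\ge1$ no clearing move is available, and
$$a_k(r)=\max\Big(\{b_{k-1}(r+c)-c: r+c<m\}\cup\{s-a_k(r-s): s\in S,\ s\le r\}\Big).\tag{1}$$
By induction on the heap, every term is at most $r$, and the term $c=0$ is at least $-r$.

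From heap $(2k+1)m+r$, an action $s\le r$ gives $s-m+b_k(r-s)\le r-m<0$. The greedy action gives $m-a_k(r)>0$. Hence
$$b_k(r)=\min\{a_k(r+c)+c: r+c<m\}\qquad(k\ge1),\tag{2}$$
which lies in $[-r,r]$.

Next we claim that
$$a_k(r)>r-2\alpha\qquad\text{if }k\ge1\text{ and }r\ge m-k\alpha.\tag{3}$$
If $r\ge m-\alpha$, the action $s=m-\alpha$ gives $a_k(r)\ge r-2(r-s)>r-2\alpha$. Otherwise $k\ge2$, and induction on $k$ with (2) gives $b_{k-1}(r+\alpha)>r-\alpha$. The term $c=\alpha$ of (1) then proves (3).

Let $k\ge m$. For every cost $c>0$ with $r+c<m$, (3) gives
$$a_k(r+c)+c>r\ge a_k(r).$$
Thus $b_k=a_k$, and (1) gives $a_{k+1}\ge a_k$ pointwise. The integer $\sum_ra_k(r)$ stays in an interval of length $m(m-1)$, so $a_{k+1}=a_k$ for some $k$ with $m\le k\le m^2$. Since $a_k$ determines $a_{k+1}$ by a rule independent of $k$, we have $a_k=b_k=a_{k+1}$ from then on. ∎

## 4 CS with arbitrary initial values

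**Definition 4** (Solution). Let $S_0$ be an action set with maximum $M$. A *solution* for $S_0$ is a function $F:\mathbb Z_{\ge0}\to\mathbb Z$ such that
$$F(x)=\max_{s\in S_0}\{s-F(x-s)\}\qquad\text{for all }x\ge M.$$

**Definition 5** (Automaton). An *automaton* is a finite alphabet $\Gamma$ with a *wall* symbol $\#$, together with a map $\Phi$ from $\Gamma^3$ onto $\Gamma$ such that $\Phi(a,\#,b)=\#$ for all $a,b$. A *run* on $N$ cells is a sequence $z_0,z_1,\ldots$ of maps $\mathbb Z_N\to\Gamma$ with $z_0(0)=\#$ and
$$z_{\tau+1}(i)=\Phi(z_\tau(i-1),z_\tau(i),z_\tau(i+1)).$$

Requiring $\Phi$ to be onto is no restriction. One can add an unused symbol and let $\Phi$ return its middle argument whenever that symbol occurs.

For odd $N$, every integer $t$ is uniquely of the form $(\tau-2)N+2i$ with $0\le i<N$. We record the run in a single sequence by setting $Z(t)=z_{\max(\tau,0)}(i)$. If $t\ge0$, then $\tau\ge1$ and
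$$Z(t)=\Phi\big(Z(t-N-2),\,Z(t-N),\,Z(t-N+2)\big).\tag{4}$$
This is immediate for $0<i<N-1$. For $i=0$ both sides are $\#$, and for $i=N-1$ the last argument is $\#$, as it is on the ring.

We write $[\,\cdot\,]$ for the truth value, 0 or 1, of a statement.

**Theorem 3.** *For every automaton there are an odd integer $q$, an integer $A$, a set $C$ of integers with $0\in C\subseteq[0,A]$, and integers $\mu_a$ and $0<\kappa_a<53q$ for $a\in\Gamma$, with the following property.*

*Let $n\ge7$ be odd, let $M=(n+100)q$, and take any run on $N=3n$ cells. Then $S_0=\{M-c:c\in C\}$ has a solution $F$ such that:*

1. *$|F(x)-M/2|\le A$ for all $x$;*
2. *$F(2qt-\kappa_a)=(M-1)/2+\mu_a+[Z(t)=a]$ for all $t\ge M$ and $a\in\Gamma$;*
3. *$F(x)>M-F(x-M)$ for all $x\ge M$ in some residue class modulo $2q$.*

In the construction, certain residues modulo $q$ describe four walkers on a directed graph. The greedy action leaves them in place, and a useful sacrifice advances one of them. Walker 0 evaluates (4). The other three ensure that a player who neglects walker 0 is punished.

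### 4.1 Four walkers

The digraph $D_0$ has a vertex for each symbol $a\in\Gamma$ and for each triple $\mathbf b=(b_{-1},b_0,b_1)\in\Gamma^3$. For each triple we add four directed paths, each with three arcs and two new inner vertices:

- one path from $\Phi(\mathbf b)$ to $\mathbf b$;
- for each $d\in\{-1,0,1\}$, one path from $\mathbf b$ to $b_d$, whose first arc $u$ has *shift* $d(u)=d$.

Let $D_1,D_2,D_3$ be directed 6-cycles, and let $D$ be the disjoint union of $D_0,\ldots,D_3$. All remaining arcs have shift 0.

Call symbols *positive* and triples *negative*, and give signs to the other vertices so that every arc joins opposite signs. Every vertex has an outgoing arc. The underlying undirected graph has no cycle of length less than 6.

An arc is *low* if its head is positive, and *high* otherwise. A *step* passes from an arc $(i,j)$ to an arc $(j,k)$, so it exchanges low and high. A *state* is a tuple $\mathbf u=(u_0,u_1,u_2,u_3)$, where $u_l$ is an arc of $D_l$, the place of walker $l$. The *type* of a state is its set of high walkers.

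Number the vertices $1,\ldots,\nu$, and put
$$g_i=2\cdot10^i,\qquad q=10^{\nu+1}+1.$$
Then $g_i<q/5$. For integers $n_i$,
$$\sum_i n_ig_i\equiv0\pmod q\ \text{ and all }|n_i|\le9\quad\Longrightarrow\quad\text{all }n_i=0.\tag{5}$$
Indeed, $q$ is odd and $|\sum n_i10^i|<q$, so $\sum n_i10^i=0$. The first nonzero coefficient would then be divisible by 10.

Give an arc $u=(i,j)$ the weight
$$w(u)=50q+g_j-g_i+2q\,d(u).$$
It is even, and $|w(u)-50q|<3q$. The *cost of the step* from $u=(i,j)$ to $u'=(j,k)$ is $c=w(u)+w(u')$. It satisfies
$$94q<c<106q,\qquad c\equiv g_k-g_i\pmod q.$$
Let $C$ consist of 0 and the costs of all steps.

The *code* $\lambda(\mathbf u)\in\mathbb Z_q$ of a state is the sum of $g_i+g_j$ over its four arcs $(i,j)$. By (5), distinct states have distinct codes. A step of cost $c$ adds $c$ to the code.

**Lemma 4.** *There is a function $h:\mathbb Z_q\to\mathbb Z$ with $|h|\le212q$ such that:*

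1. *$|h(r+c)-h(r)|\le c$ for all $r\in\mathbb Z_q$ and $c\in C$;*
2. *if $r=\lambda(\mathbf u)$ and $c\in C\setminus\{0\}$, then $h(r+c)-h(r)=c$ exactly when $c$ is the cost of a step from a low arc of $\mathbf u$, and $h(r+c)-h(r)=-c$ exactly when $c$ is the cost of a step from a high arc of $\mathbf u$.*

*Proof.* Form an undirected graph on $\mathbb Z_q$ by joining $r$ to $r+c$ for each $c\in C\setminus\{0\}$. Let $\eta(\mathbf u)$ be the number of high walkers of $\mathbf u$.

Consider a walk with $L$ edges from $\lambda(\mathbf u)$ to $\lambda(\mathbf u')$, and put $\delta=|\eta(\mathbf u)-\eta(\mathbf u')|\le4$. We claim that $L\ge\delta$, and that if $L=\delta$ then every vertex of the walk is a code.

We may assume $L\le4$. The walk expresses $\lambda(\mathbf u')-\lambda(\mathbf u)$ as a sum of $L$ terms $\pm(g_k-g_i)$, each belonging to one $D_l$. By (5), this identity holds coefficient by coefficient, and hence separately in each $D_l$. At least $\delta$ walkers change place, and each needs a term from its own $D_l$. So $L\ge\delta$. If $L=\delta$, each term takes one walker from its place in $\mathbf u$ to its place in $\mathbf u'$, and every partial sum is a code. This proves the claim.

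Give an edge length 5 if both its ends are codes, and length 4 otherwise. If the walk meets only codes, its length is at least $5\delta$. If it does not, its length is at least $4(\delta+1)\ge5\delta$. Following McShane's extension formula [6], define
$$\psi(r)=\min\Big\{20,\ \min_{\mathbf u}\big(5\eta(\mathbf u)+\operatorname{dist}(\lambda(\mathbf u),r)\big)\Big\}.$$
Then $0\le\psi\le20$ and $\psi(\lambda(\mathbf u))=5\eta(\mathbf u)$. Across any edge, $\psi$ changes by at most the length of that edge.

Now set
$$h(\lambda(\mathbf u))=\sum_{u_l\text{ high}}w(u_l)-\sum_{u_l\text{ low}}w(u_l),$$
and set $h(r)=20q(\psi(r)-10)$ if $r$ is not a code. At a code, $h$ is within $12q$ of $20q(\psi-10)$. Thus $|h|\le212q$. If at most one of $r$ and $r+c$ is a code, where $c\ne0$, then
$$|h(r+c)-h(r)|\le80q+12q<c.$$

Finally, suppose that $r=\lambda(\mathbf u)$ and $r+c$ are both codes, where $c$ is the cost of a step from $(i,j)$ to $(j,k)$. By (5), one walker changes place, and its pair of endpoints changes from $\{i,j'\}$ to $\{j',k\}$ for some $j'$. There is no 4-cycle, so $j'=j$, and the walker has made this very step. Hence $h$ increases by $c$ if the walker was low, and decreases by $c$ if it was high. Conversely, every step from $\mathbf u$ leads to a code and has this effect on $h$. ∎

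### 4.2 Tight actions

Fix $n$, $M$ and a run as in Theorem 3. Every action $M-c$ is positive and odd, and it adds $c$ to the residue of the heap modulo $q$. We regard $h$ as a $q$-periodic function of the heap.

Call the action $M-c$ *tight* at $x$ if $h(x+c)-h(x)$ equals $c$ for even $x$, or equals $-c$ for odd $x$. The greedy action is always tight.

Given bits $e(0),\ldots,e(M-1)$, define for $x\ge M$
$$e(x)=\begin{cases}\max\{e(x-s):s\text{ tight at }x\},&x\text{ even},\\ \min\{e(x-s):s\text{ tight at }x\},&x\text{ odd}.\end{cases}\tag{6}$$
Put
$$F(x)=\begin{cases}(M-1)/2+h(x)+e(x),&x\text{ even},\\ (M+1)/2-h(x)-e(x),&x\text{ odd}.\end{cases}\tag{7}$$

**Lemma 5.** *For every choice of the initial bits, $F$ is a solution for $S_0$.*

*Proof.* Let $x\ge M$ and $s=M-c$. For even and odd $x$ respectively, $s-F(x-s)$ equals
$$\tfrac{M-1}2+h(x)+e(x-s)-\big(c-h(x+c)+h(x)\big),$$
$$\tfrac{M+1}2-h(x)-e(x-s)-\big(c+h(x+c)-h(x)\big).$$
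By Lemma 4, the last parenthesis is a nonnegative integer, and it vanishes exactly for tight actions. Since $e$ takes only the values 0 and 1, an action that is not tight is no better than the greedy action. Maximizing over the tight actions gives (6) and (7). ∎

If the residue of a heap is a code, we give the heap the corresponding state and type. By Lemma 4, the tight actions at such a heap are the following.

- At an even heap: the greedy action, which keeps the type, and the steps of low walkers, which add an element to the type.
- At an odd heap: the greedy action, and the steps of high walkers, which delete an element from the type.

### 4.3 Proof of Theorem 3

We write types as strings, so that $03$ means $\{0,3\}$. Let
$$\mathcal U=\{012,\,03\},\qquad \mathcal V=\{\varnothing,\,2,\,13\}.$$
Let $\mathcal U^-$ consist of the types obtained from a member of $\mathcal U$ by deleting at most one element. Let $\mathcal V^+$ consist of those obtained from a member of $\mathcal V$ by adding at most one element. Explicitly,
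$$\mathcal U^-=\{012,03,01,02,12,0,3\},\qquad \mathcal V^+=\{\varnothing,0,1,2,3,02,12,13,23,013,123\}.$$
We prescribe bits according to the following table.

| | $e=1$ | $e=0$ |
|---|---|---|
| even heap | type in $\mathcal U^-$ | type in $\mathcal V$ |
| odd heap | type in $\mathcal U$ | type in $\mathcal V^+$ |

The two sets in each row are disjoint. The table does not cover even heaps of type $1$ or odd heaps of type $01$.

If the table holds below $M$, it holds everywhere, by induction and (6). Indeed, every tight action from an odd heap with type in $\mathcal U$ leads to an even heap with type in $\mathcal U^-$. From an even heap with type in $\mathcal U^-$, some tight action leads to an odd heap with type in $\mathcal U$, because every walker has a step available. The argument for $\mathcal V$ is symmetric.

We use the uncovered heaps to store the run. Fix a high arc $u_1$ of $D_1$ and low arcs $u_2,u_3$ of $D_2,D_3$. Let $\Lambda$ be the integer sum of the $g_i$ over their six endpoints. For an arc $u=(i,j)$ of $D_0$, define
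$$X(u,t)=qt-w(u)+2g_j+\Lambda,$$
where $t$ is even if $j$ is positive, and odd if $j$ is negative.

These numbers are distinct, and $X(u,t)<qt$. The number $X(u,t)$ has the parity of $t$ and the residue $\lambda(u,u_1,u_2,u_3)$. So it is even of type $1$, or odd of type $01$.

For a step from $u$ to $u'=(j,k)$, we use $2w(u')=100q+2g_k-2g_j+4q\,d(u')$ to get
$$X(u,t)-\big(M-w(u)-w(u')\big)=X\big(u',\,t-n+4d(u')\big).\tag{8}$$

Define bits $Y_j(t)$ for the vertices $j$ of $D_0$, with the same parity convention on $t$. For a symbol $a$, put $Y_a(2t)=[Z(t)=a]$. For every other vertex, put
$$Y_j(t)=\begin{cases}\max_{(j,k)}Y_k\big(t-n+4d(j,k)\big),&j\text{ positive},\\ \min_{(j,k)}Y_k\big(t-n+4d(j,k)\big),&j\text{ negative},\end{cases}\tag{9}$$
where $(j,k)$ ranges over the arcs leaving $j$. This is well defined because every directed cycle of $D_0$ contains a symbol.

Equation (9) also holds at symbols, for nonnegative arguments. Following six arcs, its right side for the symbol $a$ and the argument $2t$ is
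$$\max_{\mathbf b:\ \Phi(\mathbf b)=a}\ \min_{d\in\{-1,0,1\}}\ [Z(t-3n+2d)=b_d].$$
For $t\ge0$ this equals $[Z(t)=a]$, by (4).

Now choose the bits below $M$. Follow the table where it applies, set
$$e(X(u,t))=Y_j(t)\qquad\text{for }u=(i,j),\tag{10}$$
and set all other bits to 0. We prove by induction that (10) holds for all $X(u,t)\ge0$. Let $X(u,t)\ge M$, so that $t>0$.

- If the heap is even, it has type $1$. The greedy action and the steps of walkers 2 and 3 lead to odd heaps of types $1$, $12$ and $13$. These all have $e=0$, so the maximum in (6) may be taken over the steps of walker 0.
- If the heap is odd, it has type $01$. The greedy action and the step of walker 1 lead to even heaps of types $01$ and $0$. These have $e=1$, so the minimum in (6) may be taken over the steps of walker 0.

In both cases (8) and (9) give (10).

It remains to read off the three statements. Statement 1 holds with $A=213q$, by (7).

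For statement 2, choose an arc $u$ with head $a$. Put $\kappa_a=w(u)-2g_a-\Lambda$ and $\mu_a=h(\lambda(u,u_1,u_2,u_3))$. Then $X(u,2t)=2qt-\kappa_a$, and (7) and (10) apply.

For statement 3, take an even heap $x\ge M$ of type $0$. The table gives $e(x)=1$ and $e(x-M)=0$, so $M-F(x-M)=F(x)-1$. ∎

## 5 CS with large clearing moves

Moving to a large heap in $T$ hands the opponent all its pebbles. We can therefore use $T$ to forbid heaps, and force play along chosen paths. The next theorem uses this to reproduce a given solution exactly.

**Theorem 6.** *For every integer $A\ge1$ there are integers $p$, $k_0$ and $M_0$ with the following property. Let $M\ge M_0$, let $M\in S_0\subseteq[M-A,M]$, and let $F$ be a solution for $S_0$ with $|F-M/2|\le A$. Then there is a game $(S,T)$ with $m=pM$, $|S|\le k_0$ and $\max T<7m$ such that*
$$o(2m+px)=pF(x)\qquad\text{for all }x\ge M.\tag{11}$$

*Proof.* Throughout, $O(1)$ denotes a quantity bounded in terms of $A$, and $M$ is large in terms of $A$.

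We call the heaps $2m+px$ with $x\ge M$ *main* heaps. They are the multiples of $p$ from $3m$ on. We first give the main heaps below $4m$ their values, using forced paths called ladders. We then lift all prohibitions without disturbing the main heaps.

**The actions.** A *label* is a pair of integers $(\beta,\varphi)$ with $0\le\beta\le9$ and $|\varphi-M/2|\le A$. Give the labels distinct numbers $\ell$ between 1 and $L=10(2A+1)$. Put
$$r_\ell=10^\ell,\quad K=10^{L+1},\quad p=4K-1,\quad B=pA,\quad R=\{K,\ldots,2K-1\}.$$
The set $S$ contains three kinds of actions.

- The *basic actions* are $ps$ for $s\in S_0$. Their costs lie in $[0,B]$.
- Each label $\ell=(\beta,\varphi)$ has two *ladder actions*. Choose $a_\ell\equiv r_\ell\pmod p$ within $p$ of $(29+2\beta)m/80$, and put $b_\ell=2a_\ell-p\varphi$. Then $b_\ell\equiv2r_\ell\pmod p$ and $b_\ell=(9+2\beta)m/40+O(1)$. Both actions lie in $(m/5,\,7m/10)$.
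- The *refill actions* are $\sigma_r=m-5B+r$ for $r\in R$. The least of their costs is $\gamma=5B-(2K-1)$. Thus $4B<\gamma<5B$, and all their costs lie in $[\gamma,\gamma+B]$.

So $\max S=m$, and $|S|\le A+1+2L+K$.

**The ladder heaps.** A main heap $y=2m+px<4m$ receives the label
$$\ell=\big(\lfloor10(y-3m)/m\rfloor,\ F(x)\big)=(\beta,\varphi).$$
Its *ladder* consists of
$$y_1=y-a_\ell,\quad y_2=y_1-b_\ell,\quad y_3=y_2-a_\ell,\quad y_4=y_3-m,\quad y_5=y_4-m.$$
Substitution gives
$$y_5=\left(y-3m-\frac{\beta m}{10}\right)+\frac m{20}+O(1),$$
so $0<y_5<m/5<\min S$. All ladder heaps are less than $19m/5$. Modulo $p$,
$$y_1\equiv-r_\ell,\qquad y_2\equiv-3r_\ell,\qquad y_3\equiv y_4\equiv y_5\equiv-4r_\ell.$$

**The refill heaps.** Each nonzero residue $j$ modulo $p$ gets a *depth* and an offset $\Delta_j\equiv j\pmod p$.

- Depth 1: for $j\in R$, put $\Delta_j=\sigma_j$.
- Depth 2: for $2K\le j\le p-1$, fix $r,r'\in R$ with $r+r'=j$, and put $\Delta_j=\Delta_r+\sigma_{r'}$.
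- Depth 3: for $1\le j<K$, put $\Delta_j=\Delta_{j+2K}+\sigma_{2K-1}$.

The *refill heaps* are $y+\Delta_j$, where $y\ge4m$ is main. Those of depth $d$ are at least $(4+d)m-O(1)$.

Call the main, ladder and refill heaps *open*, and all other heaps *blocked*. Let $T$ be the set of positive blocked heaps. Since $\Delta_j<3m$, every heap from $7m$ on is open, so $\max T<7m$. A blocked heap has outcome equal to its size. Hence
$$\text{an action from a heap }y\text{ to a blocked heap gives at most }2m-y.\tag{12}$$

**Step 1: heaps below $4m$.** The open heaps here are main or ladder heaps. Their residues are $-ir_\ell$ with $i\in\{0,1,3,4\}$. Suppose that an action of residue $\rho$, with $0<\rho<p$, leads from one such residue to another. Then
$$ir_\ell+\rho=i'r_{\ell'},$$
with equality because both sides lie in $[0,p)$.

The case $\rho\in R$ is impossible, since the right side is less than $K$. For ladder actions, comparison of decimal digits leaves only the transitions
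$$0\xrightarrow{\ a_\ell\ }-r_\ell\xrightarrow{\ b_\ell\ }-3r_\ell\xrightarrow{\ a_\ell\ }-4r_\ell.\tag{13}$$
Basic actions preserve the residue. We now compute upwards along a ladder, using (12) for the blocked options.

- The heap $y_5$ is terminal, so $o(y_5)=0$.
- The open options of $y_4$ are reached by basic actions, and are heaps of the form $y_5'$. The best of them gives $m$, and $2m-y_4<m$. So $o(y_4)=m$.
- The open options of $y_3$ are reached by basic actions, and are heaps of the form $y_4'$. The best of them gives 0, and $2m-y_3<0$. So $o(y_3)=0$.
- The ladder heaps with residue $-3r_\ell$ lie in an interval of length $m/10$, so no basic action joins two of them. The only open option of $y_2$ is therefore $y_3$, and $o(y_2)=a_\ell$.
- Likewise, the only open option of $y_1$ is $y_2$. Since $2m-y_1<-a_\ell-b_\ell$, we get $o(y_1)=b_\ell-a_\ell$.

From $y=2m+px$, the action $a_\ell$ thus gives $2a_\ell-b_\ell=pF(x)$. For $\ell'\ne\ell$, the heap $y-a_{\ell'}$ is blocked, because $y$ does not have label $\ell'$. By induction, a basic action $ps$ to a main heap gives $p(s-F(x-s))$. This is at most $pF(x)$, since $x\ge M$. Blocked options give negative values. This proves (11) below $4m$.

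**Step 2: heaps from $4m$ on.** Put $v=o-m/2$. In these terms, an action of cost $c$ leading to $y'$ has value $-c-v(y')$.

Let $s_*$ be the least basic action, so $s_*\ge m-B$. Call a refill heap $y+\Delta_j$ *early* if $y<4m+s_*$. We prove the following statements together, by induction on the heap.

(a) Main heaps satisfy (11), and hence $|v|\le B$.

(b) At depth 1, $v\ge-\gamma-2B$. At early heaps of depth 1, also $v\le-\gamma+B$.

(c) At depth 2, $|v|\le3B$. At early heaps of depth 2, $|v|\le2B$.

(d) At depth 3, $v\ge-\gamma-3B$.

Several options can be discarded at once. No option of the heap under consideration is a ladder heap. For a refill heap this follows from its size. For a main heap it follows from (13), since $y-a_\ell$ is a ladder heap only when $y<4m$.

Blocked options have value less than $-8B$, by (12). So do ladder actions leading to main or refill heaps, since their costs exceed $3m/10$ and those heaps have $v>-8B$. Such options cannot violate any upper bound in (a)–(d).

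It remains to consider basic and refill actions leading to main or refill heaps. Note that a basic action from an early heap leads to a blocked heap.

*Proof of (a).* All basic actions lead to main heaps, and the best of them gives exactly the outcome in (11). A refill action leads to a residue in $[2K,3K-1]$, which has depth 2. Its value is at most $-\gamma+3B<-B$, so it does not improve on the basic actions.

*Proof of (b).* The move from $y+\Delta_j$ to $y$ has value at least $-(\gamma+B)-B$.

From an early heap, a refill action leads below $5m+O(1)$, and hence to no refill heap of depth 2 or 3. It cannot lead to depth 1, since no difference of two elements of $R$ is congruent to an element of $R$ modulo $p$. If the option is open it is therefore main, and its value is at most $-\gamma+B$.

*Proof of (c).* Basic actions stay at depth 2 and have value at most $3B$. All smaller main and refill heaps have $v\ge-\gamma-3B$, so refill actions also have value at most $3B$.

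From an early heap, refill actions lead below $6m+O(1)$, and hence avoid depth 3. The open heaps they reach have $v\ge-\gamma-2B$, which gives the upper bound $2B$.

For the lower bounds, write the heap as $y+\Delta_j$.

- If it is early, it has a refill action to an early heap of depth 1. The value is at least $-(\gamma+B)-(-\gamma+B)=-2B$.
- If $4m+s_*\le y<5m$, the action $s_*$ leads to an early heap of depth 2. The value is at least $-B-2B$.
- If $y\ge5m$, the greedy action leads to a refill heap of depth 2. The value is at least $-3B$.

*Proof of (d).* The action $\sigma_{2K-1}$ has cost $\gamma$ and leads to a refill heap of depth 2. Its value is at least $-\gamma-3B$.

This completes the induction, and (a) is the theorem. ∎

We can now prove the main result.

**Theorem 7.** *There are constants $\varepsilon>0$ and $k_0$ such that, for infinitely many $m$, there is a game $(S,T)$ with*
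$$\max S=m,\qquad |S|\le k_0,\qquad \max T<7m,$$
*whose period is at least $2^{\varepsilon m}$. In this game, every optimal move is a sacrifice on some infinite arithmetic progression of heaps. The same statement holds with the preperiod in place of the period.*

*Proof.* A deterministic one-tape Turing machine with a bounded tape is simulated step by step by an automaton, in the standard way [8]. Each cell stores a tape symbol, and the scanned cell also stores the state. The wall separates the two ends of the tape, and halting configurations are fixed.

Fix a machine that repeatedly increments a binary counter, returning to zero on overflow. Allowing for the wall and two end markers, its run on $N$ cells has period at least $2^{N-3}$.

Apply Theorem 3 and then Theorem 6, with $n$ large and odd. The constants $q,A,p,k_0$ do not depend on $n$, and
$$m=pq(n+100),\qquad N=3n.$$
For $t\ge M$ and $a\in\Gamma$, the heap $H_a(t)=2m+p(2qt-\kappa_a)$ is at least $t$ and satisfies
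$$o(H_a(t))=p\Big(\tfrac{M-1}2+\mu_a+[Z(t)=a]\Big).\tag{14}$$

Let $o$ have period $P$ and preperiod $x_0$. Since $H_a(t+P)-H_a(t)$ is a multiple of $P$, equation (14) gives $Z(t+P)=Z(t)$ for all $t\ge\max(M,x_0)$. Applying this $N$ times yields
$$z_{\tau+P}=z_\tau\qquad\text{for all }\tau\ge\max(M,x_0)+2.\tag{15}$$
Hence $P\ge2^{N-3}=2^{\Omega(m)}$.

For the preperiod, use instead a counter that halts on overflow. Its run visits at least $2^{N-3}$ configurations and then stays constant. By (15), it is constant from time $\max(M,x_0)+2$ on. Thus $x_0\ge2^{N-3}-3$ for large $n$.

Finally, take $x\ge2M$ in the residue class of Theorem 3(3), and let $y=2m+px$. By (11),
$$m-o(y-m)=p\big(M-F(x-M)\big)<pF(x)=o(y).$$
So the greedy action is not optimal at $y$, and no clearing move is available there. ∎

For large $m$ the period exceeds $2m$, so Stewart's Conjecture 15 is false. The octal code of our game has fewer than $7m$ digits, so the period is also exponential in the length of the code.

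**Corollary 8.** *Given $S$ and $T$ in unary, and integers $x\ge0$ and $\theta$ in binary, it is PSPACE-complete to decide whether $o(x)\ge\theta$. This remains true when $\max T<7m$ and $|S|$ is at most a suitable constant. When $\max T<2m$, the problem is solvable in polynomial time.*

*Proof.* To compute $o(x)$, it suffices to store a counter and the last $m$ outcomes, each at most $x$ in absolute value. This takes polynomial space. When $\max T<2m$, Theorem 2 reduces the problem to tabulating $O(m^3)$ outcomes.

For hardness, fix a one-tape machine that decides a PSPACE-complete language in linear space. Such a language exists by padding. We may assume that its automaton ends with a designated symbol $a$ in cell 1 exactly when the machine accepts.

Given an input, choose a sufficiently large odd $n$, linear in the input length, and construct the game as above. This takes polynomial time. Indeed, the automaton and the function $h$ are fixed, the initial bits use only the first few configurations of the run, and the ladders use only $F(M),\ldots,F(2M-1)$.

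The machine has halted by time $\tau=|\Gamma|^N+M+2$. Put $t=(\tau-2)N+2$, which has polynomially many digits. By (14), the input is accepted exactly when
$$o(H_a(t))\ge p\big((M+1)/2+\mu_a\big).\qquad∎$$

## 6 Discussion

Theorem 3 shows that convergence in CS does not follow from the recurrence alone. It depends on the outcomes of small heaps. In the proof of Theorem 2, these enter through the bounds $|a_0(r)|\le r$ and $|b_0(r)|\le r$. A single clearing move at $2m$ already breaks the corresponding bound on $a_1(0)$, although Example 1 shows that such a game may still converge.

**Problem 1.** Find the supremum of the constants $\rho$ such that every game with $\max T<\rho m$ converges. By Theorems 2 and 7 it lies between 2 and 7.

Our games have a bounded number of actions, but that bound is very large, and the number of clearing moves grows linearly with $m$.

**Problem 2.** How few actions does a counterexample to Stewart's conjecture need? Is there one with a single clearing move?
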